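\documentclass[12pt,a4paper,leqno]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{itemsep=0pt,label=(\roman*)}
\DeclareMathOperator{\kl}{KL}
\DeclareMathOperator{\wfr}{WFR}
\DeclareMathOperator{\gh}{GH}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator*{\argmin}{arg\,min}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Tears in the Wasserstein--Fisher--Rao JKO Scheme:\\ Exact Steps Need Not Be Reweighted Normalizing Flows}
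\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether an exact step of the JKO scheme for the Kullback--Leibler divergence in the Wasserstein--Fisher--Rao geometry can always be carried out by a reweighted normalizing flow. In every dimension $d\ge2$ the answer is no, even when the initial measure and the target are both Gaussian. The step can \emph{tear}: its transport map jumps on a set of positive $(d-1)$-dimensional measure, the new density is not differentiable, and the training loss has no minimizer. We prove that the first step tears for every sufficiently concentrated multimodal target with two modes closer than twice the transport range. For a dense set of smooth targets, every step tears, whatever the step sizes. Finally, we show that a change of one term in the loss makes all steps smooth and keeps the target-independent convergence guarantee.
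\end{abstract}

\noindent{\small\textbf{Keywords:} Wasserstein--Fisher--Rao distance, Hellinger--Kantorovich distance, JKO scheme, normalizing flows, regularity of optimal maps}

\section{Introduction}

Consider the task of drawing samples from $\tilde\pi=\pi/Z$, where the positive function $\pi$ on $\R^d$ can be evaluated but its integral $Z$ is unknown. The Jordan--Kinderlehrer--Otto (JKO) scheme \cite{JKO} approaches $\tilde\pi$ by proximal steps for the Kullback--Leibler (KL) divergence in the Wasserstein metric, and neural samplers represent each step by a normalizing flow \cite{HG}. Regularity theory supports this representation. For the quadratic cost, the optimal map between smooth positive densities on $\R^d$ is a diffeomorphism \cite{Caf,CF}, and between Gaussians it is affine.

Duan, Hertrich and Steidl \cite{DHS} use the Wasserstein--Fisher--Rao (WFR) metric \cite{CPSV,KMV,LMS} instead, so that mass may also be created and removed. They prove that the exact iterates converge geometrically for every target. To compute a step, they minimize a loss over \emph{reweighted normalizing flows}, which multiply the current density by a positive weight and push it along an ODE. Thus their theorem concerns a minimizer over all measures, while their algorithm looks for a minimizer over flows. In this paper, we ask whether the former is a flow at all.

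An optimal WFR map and weight exist as measurable functions \cite{LMS,LMS23}. On compact convex domains and tori, Seo, Kim, Son and Hwang \cite{SKSH} show that such pairs attain the JKO minimum and that the new density is Lipschitz continuous. Their approximation theorem for neural pairs assumes that an optimal pair is regular. The closest negative result is due to Gallou\"et, Ghezzi and Vialard \cite[Proposition~10]{GGV}: the Euclidean WFR cost violates the weak Ma--Trudinger--Wang condition \cite{MTW}. By a theorem of Loeper \cite{Loe}, such a violation yields \emph{some} pair of smooth densities with a discontinuous optimal map. These densities are built for the purpose. In a sampler, by contrast, the initial density is prescribed, the second measure solves an entropy-penalized problem, and from the second step on neither measure can be chosen.

We show that discontinuities occur for the most familiar sampling problems, and that the entropy does not remove them in the following steps. The mechanism is easy to picture. The WFR metric never moves mass farther than a fixed range $R$. Suppose the target has two narrow modes $\pm m$ with $|m|<R$. The mass near the origin leaves for one mode or the other. However, some points are within range of the origin and of neither mode, and their mass has no better destination than the gap. The step therefore cuts the gap open and refills it from outside.

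Two ideas in our proofs are Loeper's: a disconnected contact set obstructs continuity, and it can be detected in a limit where one measure is singular; see also \cite[Chapter~12]{Vil}. What we add is a way to locate such a contact set when the limit is not ours to choose, and a maximum principle that carries the obstruction from one step to the next.

\subsection*{Contributions}
\begin{enumerate}[label=\arabic*.]
\item For $d\ge2$ and any positive, locally Lipschitz initial density, the first step tears for \emph{every} target that is sufficiently concentrated near finitely many modes, two of which are closer than $2R$ (Theorem~\ref{thm:modes}). For modes of width $\eps$, this covers all step sizes $h\ge C\eps^2$.
\item Log-concavity does not help. The step from an isotropic Gaussian towards a Gaussian target can tear, and the optimal WFR map between two Gaussians can be discontinuous (Theorem~\ref{thm:gauss}).
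\item Tears persist. For narrow Gaussian mixtures as in item~1 with means in a hyperplane, any prescribed number of steps tears. For an $L^1$-dense set of smooth targets, all steps tear for all step sizes (Theorem~\ref{thm:all}).
\item At a torn step the density ratio is not differentiable, so Lipschitz regularity is the most one can expect. Flows approach the exact minimum but do not attain it, and a flow with Lipschitz constant $L\ge1$ misses it by at least $c/L$ (Propositions~\ref{prop:nogap} and~\ref{prop:tear}).
\item For smooth data, all steps are smooth if $d=1$. In any dimension, the Gaussian--Hellinger metric gives smooth steps, a computable loss and the contraction factor of \cite{DHS} (Proposition~\ref{prop:1d} and Theorem~\ref{thm:gh}).
\end{enumerate}

\subsection*{Outline of the paper}
Section~\ref{sec:prelim} recalls the scheme and states its optimality conditions. Section~\ref{sec:tears} defines tears and derives their consequences. We treat the first step in Section~\ref{sec:first} and later steps in Section~\ref{sec:all}. Section~\ref{sec:smooth} contains the positive results. Two auxiliary proofs are given in the appendix.

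\section{Preliminaries}\label{sec:prelim}

All measures are finite and positive. We write $|\mu|$ for the total mass and identify measures with their Lebesgue densities. We set $\kl(\mu\|\nu)=\int(u\log u-u+1)\d\nu$ if $\mu=u\nu$, and $+\infty$ otherwise. A density is called \emph{regular} if it is strictly positive, integrable and locally Lipschitz. The target $\pi$ and the initial density $\rho_0$ are always regular. Since the letter $\pi$ is taken, we put
\[
R\coloneqq\arccos0=1.5707\ldots,\qquad \kappa(x,y)\coloneqq\cos\bigl(\min\{|x-y|,R\}\bigr).
\]
Open balls are denoted by $B(x,r)$, and $E^R\coloneqq\{y:\dist(y,E)<R\}$.

\subsection{WFR JKO Scheme}
The squared metric $\wfr_\alpha^2(\mu,\nu)$ is the least action $\int_0^1\int(|v_t|^2+g_t^2/\alpha)\d\mu_t\d t$ among the solutions of
\begin{equation}\label{eq:cer}
\partial_t\mu_t+\operatorname{div}(\mu_tv_t)=g_t\mu_t
\end{equation}
that join $\mu$ and $\nu$. The dilation $x\mapsto\sqrt\alpha\,x/2$ turns the JKO scheme with parameter $\alpha$ and step size $h$ into the one with parameter $4$ and step size $\alpha h/4$. We therefore fix $\alpha=4$. By \cite[Theorems~7.20 and~8.18]{LMS},
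\begin{equation}\label{eq:let}
\wfr^2(\mu,\nu)=\min_\gamma\Bigl\{\kl(\gamma_1\|\mu)+\kl(\gamma_2\|\nu)-\int\log\kappa^2\d\gamma\Bigr\},
\end{equation}
where $\gamma$ is a measure on $\R^d\times\R^d$ with marginals $\gamma_1,\gamma_2$. For step sizes $h_k>0$, the scheme reads
\begin{equation}\label{eq:jko}
\rho_{k+1}=\argmin_\rho J_k(\rho),\qquad J_k(\rho)\coloneqq\beta_k\wfr^2(\rho,\rho_k)+\kl(\rho\|\pi),\qquad\beta_k\coloneqq\frac1{2h_k}.
\end{equation}
We allow $h_k=\infty$. Then $\rho_{k+1}=\pi$, and the step is the optimal WFR transport from $\rho_k$ to $\pi$. When a single step is considered, we write $h,\beta$ for $h_k,\beta_k$.

\subsection{Optimality Conditions}
The next proposition is a whole-space version of known optimality conditions \cite{LMS,SKSH}. It is proved in the appendix.

\begin{proposition}\label{prop:opt}
If $\rho_k$ is regular, then $\rho=\rho_{k+1}$ exists, is unique and is regular. There are unique positive, locally Lipschitz functions $a,b$ with
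\begin{equation}\label{eq:opt}
a(x)=\max_y\frac{\kappa(x,y)}{b(y)},\qquad b(y)=\max_x\frac{\kappa(x,y)}{a(x)},\qquad\rho=\pi\,e^{\beta(a^2-1)},
\end{equation}
such that every optimal plan $\gamma$ for $\wfr^2(\rho,\rho_k)$ has marginals $a^2\rho$ and $b^2\rho_k$ and is concentrated on the \emph{contact set}
\[
\Gamma\coloneqq\{(x,y):a(x)b(y)=\kappa(x,y)\}.
\]
Moreover, $\wfr^2(\rho,\rho_k)=|\rho|+|\rho_k|-2|\gamma|$.
\end{proposition}

Here $y$ is the old position and $x$ the new one. The set $\Gamma$ is closed, and $|x-y|<R$ on it. Its fibers $\Gamma(y)\coloneqq\{x:(x,y)\in\Gamma\}$ are nonempty, and we put $\Gamma(E)\coloneqq\bigcup_{y\in E}\Gamma(y)$. Since $a(x)\le1/b(y)$ on $\Gamma$, every Borel set $E$ satisfies
\begin{equation}\label{eq:a4}
\int_Ea^4\d\rho=\int_{E\times\R^d}a(x)^2\d\gamma\le\int_{\R^d\times E^R}b(y)^{-2}\d\gamma=\rho_k(E^R).
\end{equation}
For $|x-y|<R$, the kernel is smooth and
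\begin{equation}\label{eq:twist}
\nabla_y\log\kappa(x,y)=\frac{\tan|x-y|}{|x-y|}\,(x-y),
\end{equation}
which is injective in $x$. If $x\in\Gamma(y)$, then $\kappa(x,\cdot)/a(x)$ touches $b$ from below at $y$. Hence $\Gamma(y)$ is a single point $S(y)$ wherever $b$ is differentiable, and
\[
\rho_{k+1}=S_\#(w_*\rho_k),\qquad w_*\coloneqq b^2/(a\circ S)^2.
\]
We call $S$ the \emph{map} and $w_*$ the \emph{weight} of the step.

\subsection{Reweighted Normalizing Flows}
Let $\mathcal A$ be the class of measurable pairs $(v,g)$ for which $\|v_t\|_\infty+\Lip(v_t)+\|g_t\|_\infty+\Lip(g_t)$ is integrable on $[0,1]$. Let $\phi_t$ be the flow of $v$ and $w_t=\exp(\int_0^tg_s\circ\phi_s\d s)$. Then $\mu_t=(\phi_t)_\#(w_t\rho_k)$ is the unique weakly continuous solution of \eqref{eq:cer} starting at $\rho_k$; see \cite{Man} and \cite[Proposition~2.5]{DHS}. The loss of \cite{DHS} is
\[
\mathcal L_k(v,g)\coloneqq\beta\int_0^1\!\!\int\bigl(|v_t|^2+\tfrac14g_t^2\bigr)\d\mu_t\d t+\kl(\mu_1\|\pi).
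\]
For a Borel map $\phi$ and a weight $0\le w\in L^1(\rho_k)$, the static loss of \cite{SKSH} is
\[
\mathcal E_k(\phi,w)\coloneqq\beta\int\bigl(1+w-2\sqrt w\,\kappa(\phi(y),y)\bigr)\d\rho_k+\kl\bigl(\phi_\#(w\rho_k)\|\pi\bigr).
\]
The planar curve $t\mapsto\sqrt{w_t(y)}\exp(\mathrm i\min\{|\phi_t(y)-y|,R\})$ has squared speed at most $w_t\,(|v_t|^2+\frac14g_t^2)\circ\phi_t$. Comparing it with its chord gives
\begin{equation}\label{eq:LE}
\mathcal L_k(v,g)\ge\mathcal E_k(\phi_1,w_1).
\end{equation}
Since $\sqrt{w_*}\,\kappa(S(y),y)=b^2$, we have $\mathcal E_k(S,w_*)=\min J_k$. Flows come arbitrarily close to this value, as we show in the appendix.

\begin{proposition}\label{prop:nogap}
If $\rho_k$ is regular and $\kl(\rho_k\|\pi)<\infty$, then $\inf_{\mathcal A}\mathcal L_k=\min J_k$.
\end{proposition}

\section{Tears and Their Consequences}\label{sec:tears}

\begin{definition}
A set $\Gamma\subset\R^d\times\R^d$ has a \emph{tear} along the segment $[y^1,y^2]$ if there are disjoint open sets $U_1,U_2\subset\R^d$ with
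\[
\Gamma([y^1,y^2])\subset U_1\cup U_2,\qquad\Gamma(y^1)\subset U_1,\qquad\Gamma(y^2)\subset U_2.
\]
A step of \eqref{eq:jko} \emph{tears} if its contact set has a tear along some segment.
\end{definition}

To see what a tear costs, we use the continuous function
\[
\Delta(x,y)\coloneqq b(y)^2-\kappa(x,y)^2/a(x)^2\ge0,
\]
which vanishes exactly on $\Gamma$.

\begin{lemma}\label{lem:excess}
Every pair $(\phi,w)$ satisfies $\mathcal E_k(\phi,w)\ge\min J_k+\beta\int\Delta(\phi(y),y)\d\rho_k(y)$.
\end{lemma}

\begin{proof}
Let $\mu=\phi_\#(w\rho_k)$ and $\rho=\rho_{k+1}$. Convexity and \eqref{eq:opt} give
\[
\kl(\mu\|\pi)\ge\kl(\rho\|\pi)+\beta\int(a^2-1)\d(\mu-\rho).
\]
Inserting $\int a^2\d\rho=\int b^2\d\rho_k=|\gamma|$ and the formula for $\wfr^2(\rho,\rho_k)$, we obtain
\[
\mathcal E_k(\phi,w)\ge J_k(\rho)+\beta\int\bigl(w\,a(\phi)^2-2\sqrt w\,\kappa(\phi,y)+b^2\bigr)\d\rho_k.
\]
It remains to minimize the integrand over $\sqrt w$.
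\end{proof}

\begin{proposition}\label{prop:tear}
Suppose that the step from $\rho_k$ to $\rho_{k+1}$ tears.
\begin{enumerate}
\item There are $\eta>0$ and a set $\Sigma$ with $\mathcal H^{d-1}(\Sigma)>0$ such that $S$ has essential oscillation at least $\eta$ on every neighborhood of every point of $\Sigma$.
\item If $h<\infty$, then at some point $\log(\rho_{k+1}/\pi)$ is touched from below by two smooth functions with different gradients. In particular, $\rho_{k+1}/\pi$ is not differentiable.
\item If $h<\infty$, there are $c>0$ and a compact convex set $Q$ such that
\[
\mathcal E_k(\phi,w)\ge\min J_k+c/L
\]
whenever $\phi$ is $L$-Lipschitz on $Q$ with $L\ge1$. Consequently,
\[
\mathcal L_k(v,g)\ge\min J_k+c\exp\Bigl(-\int_0^1\Lip(v_t)\d t\Bigr)\qquad\text{for all }(v,g)\in\mathcal A.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
As $\Gamma$ is closed and has locally bounded fibers, there is $r>0$ such that $Q\coloneqq[y^1,y^2]+\bar B(0,r)$ satisfies $\Gamma(Q)\subset U_1\cup U_2$, and $\Gamma(\bar B(y^i,r))\subset U_i$. The sets $C_i\coloneqq\Gamma(Q)\cap U_i$ are compact and disjoint. Let $3\eta$ be their distance. We use the parallel segments $\ell_z\coloneqq[y^1,y^2]+z$ with $z\perp y^2-y^1$ and $|z|<r/2$.

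(i) Let $\Sigma_i$ be the support of the Lebesgue measure restricted to $Q\cap S^{-1}(C_i)$. These closed sets cover $Q$, and $y^i+z\in\Sigma_i$. By connectedness, $\Sigma\coloneqq\Sigma_1\cap\Sigma_2$ meets every $\ell_z$. Thus its orthogonal projection contains a $(d-1)$-dimensional ball.

(ii) Assume that each $x$ has only one $y=T(x)$ with $(x,y)\in\Gamma$. Then $T$ is continuous and $|T-\mathrm{id}|<R$. For a large open ball $D$ and $y\in[y^1,y^2]$, the Brouwer degree satisfies
\[
1=\deg(T,D,y)=\deg(T,D\cap U_1,y)+\deg(T,D\cap U_2,y).
\]
The preimage of the segment lies in $D\cap(U_1\cup U_2)$, so it avoids the boundaries of both sets $D\cap U_i$. Hence both summands are constant along the segment. The first vanishes at $y^2$ and the second at $y^1$, a contradiction. Thus some $x$ has two partners $y\ne y'$. The functions $\kappa(\cdot,y)/b(y)$ and $\kappa(\cdot,y')/b(y')$ touch $a$ from below at $x$, with different gradients by \eqref{eq:twist}. Now use $\log(\rho_{k+1}/\pi)=\beta(a^2-1)$.

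(iii) Call $(x,y)\in\R^d\times Q$ \emph{bad} if $\dist(x,C_1\cup C_2)\ge\eta$, or if $y\in\bar B(y^i,r)$ and $\dist(x,C_i)\ge\eta$ for some $i$. The bad pairs form a closed set disjoint from $\Gamma$, and $\Delta(x,y)=b(y)^2$ for $|x-y|\ge R$. Hence $\Delta$ has a positive lower bound on the bad pairs.

We claim that $(\phi(y),y)$ is bad on a subset of $\ell_z$ of length at least $\min\{r/2,\eta/L\}$. This is clear if it is bad on an entire end piece $\ell_z\cap\bar B(y^i,r)$. Otherwise, the $L$-Lipschitz function $\dist(\phi,C_1)$ takes values below $\eta$ and above $2\eta$ on $\ell_z$. It then lies in $[\eta,2\eta]$ on a set of length at least $\eta/L$, and there the pair is bad. Since $\rho_k$ is bounded below on $Q$, Fubini's theorem and Lemma~\ref{lem:excess} give the first inequality. The second follows from \eqref{eq:LE} and Gr\"onwall's lemma.
\end{proof}

By Proposition~\ref{prop:nogap}, the loss $\mathcal L_k$ of a torn step with $h<\infty$ and $\kl(\rho_k\|\pi)<\infty$ therefore has no minimizer. Along every minimizing sequence, the Lipschitz constants blow up on the fixed compact set $Q$.

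\section{Tears in the First Step}\label{sec:first}

In this section, $\rho_0$ is a probability density, $Z=|\pi|$ and $\tilde\pi=\pi/Z$. We first describe the limit of the contact set as the target concentrates, and then find tears in this limit.

\subsection{Concentrating Targets}
To obtain estimates that are uniform in $h$ and $Z$, we normalize by $M\coloneqq|\rho_1|$ and set
\[
\nu\coloneqq\frac{\rho_1}M,\quad\hat a\coloneqq M^{1/4}a,\quad\hat b\coloneqq M^{-1/4}b,\quad\lambda\coloneqq\frac\beta{\sqrt M},\quad\Theta(x)\coloneqq\int\kappa(x,y)^2\d\rho_0(y).
\]
The function $\Theta$ is continuous with values in $(0,1]$. The plan $\gamma/\sqrt M$ has marginals $\hat a^2\nu$ and $\hat b^2\rho_0$.

\begin{lemma}\label{lem:est}
The following estimates hold.
\begin{enumerate}
\item $\int_E\hat a^4\d\nu\le\rho_0(E^R)$ for Borel sets $E$, $\int\hat b^2\d\rho_0=\int\hat a^2\d\nu\le1$, and $\hat a^2\ge\Theta$.
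\item $\kl(\nu\|\tilde\pi)\le\lambda$ and $\nu\ge e^{\lambda(\hat a^2-1)}\tilde\pi$.
\item If $\tilde\pi(\{\Theta\ge\vartheta\})\ge\frac12$ for some $\vartheta\in(0,1]$, then $\vartheta\lambda\le1+\beta+\log_+(1/Z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first two claims in (i) follow from \eqref{eq:a4} and the Cauchy--Schwarz inequality. For the third, integrate $\kappa(x,\cdot)^2\le\hat a(x)^2\hat b^2$ against $\rho_0$.

By \eqref{eq:opt}, we have $\nu=e^{\lambda\hat a^2-\Lambda}\tilde\pi$ with $\Lambda=\beta+\log(M/Z)$. Hence $e^\Lambda=\int e^{\lambda\hat a^2}\d\tilde\pi\ge1$ and
\[
0\le\kl(\nu\|\tilde\pi)=\lambda\int\hat a^2\d\nu-\Lambda\le\lambda-\Lambda.
\]
This gives $0\le\Lambda\le\lambda$ and (ii). In (iii), we have $\lambda\le\beta$ if $M\ge1$. If $M<1$, then $\frac12e^{\lambda\vartheta}\le e^\Lambda\le e^\beta/Z$.
\end{proof}

Given a continuous function $b_\infty\ge0$, we define
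\begin{equation}\label{eq:limit}
\begin{aligned}
p(x)&\coloneqq\max\{t\ge0:t\,\kappa(x,\cdot)\le b_\infty\},\\
\Gamma_\infty&\coloneqq\{(x,y):p(x)\kappa(x,y)=b_\infty(y)>0\}.
\end{aligned}
\end{equation}
The function $p\le b_\infty$ is upper semicontinuous. So if $b_\infty(y^*)>0$, any open set containing $\Gamma_\infty(y^*)$ also contains $\Gamma_\infty(y)$ for $y$ near $y^*$.

\begin{lemma}\label{lem:limit}
Fix $\rho_0$ and a nonempty closed set $X\subset\R^d$. Consider first steps for a sequence of targets $\pi^n$ and step sizes such that
\begin{equation}\label{eq:conc}
\frac{-\log\tilde\pi^n(\{\dist(\cdot,X)\ge\eta\})}{1+\lambda_n}\to\infty\qquad\text{for every }\eta>0.
\end{equation}
Along a subsequence, $\hat b_n$ converges locally uniformly to some $b_\infty$, and:
\begin{enumerate}
\item $\limsup_n1/\hat a_n(x^n)\le p(x)\le\Theta(x)^{-1/2}$ whenever $x^n\to x$;
\item $b_\infty=\max_{x\in X}p(x)\kappa(x,\cdot)$;
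\item if $\Gamma_\infty$ has a tear along a segment on which $b_\infty>0$, then the steps tear for all large $n$ in the subsequence.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\hat b_n=\max_x\kappa(x,\cdot)/\hat a_n(x)$ and $1/\hat a_n\le\Theta^{-1/2}$. Since $\kappa$ is Lipschitz and has finite range, the $\hat b_n$ are locally uniformly bounded and Lipschitz. This gives the subsequence. The first inequality in (i) is the limit of $\kappa(x^n,\cdot)/\hat a_n(x^n)\le\hat b_n$. The second follows from $p(x)^2\Theta(x)\le\int b_\infty^2\d\rho_0\le1$.

Let $(x^n,y^n)\in\Gamma_n$ converge to $(x,y)$ with $b_\infty(y)>0$. By (i),
\[
b_\infty(y)=\lim_n\kappa(x^n,y^n)/\hat a_n(x^n)\le p(x)\kappa(x,y),
\]
so $(x,y)\in\Gamma_\infty$. By compactness, this implies (iii), with the same segment and the same sets $U_1,U_2$.

For (ii), let $b_\infty(y)>0$, $\eta>0$ and $E=\{\dist(\cdot,X)\ge\eta\}$. The entropy inequality $\nu(E)\log(1/\tilde\pi(E))\le\kl(\nu\|\tilde\pi)+\log2$ and \eqref{eq:conc} show that $\nu_n(E)\to0$. The normalized plan gives $E\times\R^d$ the mass $\int_E\hat a_n^2\d\nu_n\le\nu_n(E)^{1/2}\to0$, while its mass on $\R^d\times B(y,\eta)$ stays bounded below. So for large $n$ there is $(x^n,y^n)\in\Gamma_n$ with $\dist(x^n,X)<\eta$ and $|y^n-y|<\eta$. Letting $n\to\infty$ and $\eta\to0$, we find a point of $X$ in $\Gamma_\infty(y)$. Where $b_\infty$ vanishes, (ii) is trivial.
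\end{proof}

\subsection{Multimodal Targets}
For finite $X$, the limit $b_\infty$ is a maximum of finitely many cosine bumps whose heights we do not control. The next lemma finds a tear for all heights. The idea is to look at a point where all competing modes lie on one line.

\begin{lemma}\label{lem:geo}
Let $d\ge2$, and let $m_1,\dots,m_N$ be distinct points, two of which have distance less than $2R$. Let $b_\infty=\max_iG_i$, where $G_i=p_i\kappa(m_i,\cdot)$ and $p_i>0$. Then $\Gamma_\infty$ has a tear along a segment on which $b_\infty>0$.
\end{lemma}

\begin{proof}
Among the points that have another one at distance less than $2R$, let $m_1$ have the largest height $p_1$. Then $G_1(m_1)>G_j(m_1)$ for all $j\ne1$. Let $B(m_1,r)$ be the largest ball on which these strict inequalities hold. If $0<|m_j-m_1|<2R$, then $G_j>0=G_1$ at the point at distance $R$ from $m_1$ in the direction of $m_j$. Hence $0<r<R$, and there is a point $y^*=m_1+re$, $|e|=1$, whose active set
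\[
\mathcal J\coloneqq\{j:G_j(y^*)=b_\infty(y^*)\}
\]
contains $1$ and at least one more index.

For $j\in\mathcal J$, the function $G_j-G_1$ attains its maximum over $\bar B(m_1,r)$ at $y^*$. Its gradient there is thus a nonnegative multiple of $e$. By \eqref{eq:twist}, it follows that $m_j=y^*+\theta_je$ with distinct $\theta_j\in(-R,R)$, of which $\theta_1=-r$ is the smallest.

We claim that $\Gamma_\infty(y^*)\subset\{m_j:j\in\mathcal J\}$. Let $x\in\Gamma_\infty(y^*)$. For $y$ near $y^*$,
\begin{equation}\label{eq:touch}
\log\frac{\kappa(x,y)}{\kappa(x,y^*)}\le\max_{j\in\mathcal J}\log\frac{\kappa(m_j,y)}{\kappa(m_j,y^*)}.
\end{equation}
Comparing first derivatives orthogonal to $e$ shows that $x=y^*+\theta e$ with $|\theta|<R$. Put $q=\tan\theta$, $q_j=\tan\theta_j$ and $\zeta(t)=t/\arctan t$, with $\zeta(0)=1$. The function $\zeta$ is strictly convex, since for $0<|\varphi|<R$,
\[
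\zeta'(\tan\varphi)=\frac{\varphi-\sin\varphi\cos\varphi}{\varphi^2},\qquad
\frac{\mathrm d}{\mathrm d\varphi}\zeta'(\tan\varphi)=\frac{2\cos\varphi\,(\sin\varphi-\varphi\cos\varphi)}{\varphi^3}>0.
\]
As $d\ge2$, we can choose a unit vector $\xi\perp e$ and test \eqref{eq:touch} on the parabola $y(s)=y^*+s\xi+\frac12\zeta'(q)s^2e$. For $z=y^*+\varphi e$ with $|\varphi|<R$, we have $|z-y(s)|^2=\varphi^2+s^2(1-\zeta'(q)\varphi)+O(s^4)$. The derivative of $u\mapsto\log\cos\sqrt u$ at $\varphi^2$ is $-\frac12\zeta(\tan\varphi)$. Therefore
\[
\log\frac{\kappa(z,y(s))}{\kappa(z,y^*)}=\frac{s^2}2\bigl(\zeta'(q)\tan\varphi-\zeta(\tan\varphi)\bigr)+O(s^4).
\]
Now \eqref{eq:touch} yields $\zeta(q_j)\le\zeta(q)+\zeta'(q)(q_j-q)$ for some $j\in\mathcal J$. Strict convexity forces $q=q_j$, which proves the claim.

Let $U_1,U_2$ be disjoint open neighborhoods of $\{m_1\}$ and $\{m_2,\dots,m_N\}$. For small $t>0$, all fibers over $[y^*-te,y^*+te]$ lie in $U_1\cup U_2$. Near $y^*-te$ we have $b_\infty=G_1$. Near $y^*+te$ we have $b_\infty=G_j$, where $j\in\mathcal J\setminus\{1\}$ has the largest $\theta_j$. By \eqref{eq:twist}, the fibers over these endpoints are $\{m_1\}$ and $\{m_j\}$.
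\end{proof}

\begin{theorem}\label{thm:modes}
Let $d\ge2$, let $\rho_0$ be a regular probability density, and let $\omega\in(0,1)$. Let $m_1,\dots,m_N$ be distinct points, two of which have distance less than $2R$. Then there is $\delta>0$ such that the first step tears for every regular target $\pi$ and every $h\in(0,\infty]$ with
\[
\min_i\tilde\pi(B(m_i,\delta))\ge\omega,\qquad
\tilde\pi\Bigl(\R^d\setminus\bigcup_iB(m_i,\delta)\Bigr)\le\exp\Bigl(-\frac{1+\beta+\log_+(1/Z)}\delta\Bigr).
\]
\end{theorem}

\begin{proof}
Otherwise, for each $\delta_n=1/n$ there is a step that satisfies the assumptions and does not tear. Apply Lemma~\ref{lem:est}(iii), with $\vartheta$ the minimum of $\Theta$ on $\bigcup_i\bar B(m_i,1)$. It shows that \eqref{eq:conc} holds for $X=\{m_1,\dots,m_N\}$.

Next, the minimum of $\hat a_n$ on $\bar B(m_i,\delta_n)$ is at most $\omega^{-1/4}$. Indeed, if $\hat a_n\ge1$ on this ball, then the ball has $\nu_n$-measure at least $\omega$ by Lemma~\ref{lem:est}(ii), while $\int\hat a_n^4\d\nu_n\le1$. By Lemma~\ref{lem:limit}, we get $b_\infty=\max_ip(m_i)\kappa(m_i,\cdot)$ with $p(m_i)\ge\omega^{1/4}$. Lemmas~\ref{lem:geo} and~\ref{lem:limit}(iii) give a contradiction.
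\end{proof}

\begin{remark}[Low temperature]
Let $V\ge0$ be locally Lipschitz with $e^{-V}$ integrable. Suppose that $V$ is comparable to $|x-m_i|^2$ near each $m_i$ and bounded away from zero outside every neighborhood of these points. For $\pi=e^{-V/\eps^2}$, the mass near each mode is of order $\eps^d$, and the mass outside the $\delta$-balls is at most $e^{-c(\delta)/\eps^2}$ for small $\eps$. Hence there is $C$ such that the first step tears for all $\eps\le1/C$ and all $h\in[C\eps^2,\infty]$. The same holds for Gaussian mixtures $\sum_i\omega_i\mathcal N(m_i,\eps^2\Sigma_i)$ with fixed $\omega_i>0$ and positive definite $\Sigma_i$.
\end{remark}

\subsection{Gaussian Targets}
Separate modes are not needed. The two ends of a thin Gaussian can play their role if they are out of range of the bulk of $\rho_0$.

\begin{theorem}\label{thm:gauss}
For $d\ge2$ there is $C=C(d)$ with the following property. For each $\sigma\in(0,1/C]$ there is $\eps_0>0$ such that the first step for
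\[
\rho_0=\mathcal N(0,\sigma^2I),\qquad\pi=\mathcal N\bigl(e_d,\operatorname{diag}(1,\eps^2,\dots,\eps^2)\bigr)
\]
tears for all $\eps\le\eps_0$ and all $h\in[C\sigma^2,\infty]$. In particular, the optimal WFR map between these Gaussians has no continuous version, and for finite $h$ the iterate $\rho_1$ is neither differentiable nor log-concave.
\end{theorem}

\begin{proof}
Put $\vartheta=\frac12\cos^2(1.5)$ and choose $C\ge800/\vartheta$ with $100\cdot2^{d/2}e^{-C^2/800}\le\vartheta^4$. Fix $\sigma\le1/C$. Suppose that there are steps without a tear with $\eps_n\to0$ and step sizes at least $C\sigma^2$. Chernoff's bound gives
\[
\rho_0(\{|y|>0.1\})\le2^{d/2}e^{-1/(400\sigma^2)}\le\tfrac12,
\]
so $\Theta\ge\vartheta$ on $B(0,1.4)$. The $\pi^n$-measure of this ball tends to $\mathbb P(\mathsf Z^2<0.96)>\frac12$, where $\mathsf Z$ is standard normal. By Lemma~\ref{lem:est}(iii), for large $n$,
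\[
\lambda_n\le\frac1\vartheta\Bigl(1+\frac1{2C\sigma^2}\Bigr)\le\frac1{800\sigma^2}.
\]
Thus Lemma~\ref{lem:limit} applies to the line $X=e_d+\R e_1$.

Let $E_n=\{x:1.4\le x_1\le1.5,\ \dist(x,X)\le\sqrt{\eps_n}\}$. For large $n$, we have $\pi^n(E_n)\ge1/100$, and $|x|>1.7>R+0.1$ on $E_n$. By Lemma~\ref{lem:est}(i) and (ii),
\[
\min_{E_n}\hat a_n^4\le\frac{\rho_0(E_n^R)}{\nu_n(E_n)}\le100\,e^{\lambda_n}\,2^{d/2}e^{-1/(400\sigma^2)}\le\vartheta^4.
\]
Hence some $x\in X$ with $1.4\le x_1\le1.5$ has $p(x)\ge1/\vartheta$. Consequently,
\[
b_\infty(e_d)\ge\cos(1.5)/\vartheta>\vartheta^{-1/2}\ge p(e_d),
\]
which means that $e_d\notin\Gamma_\infty(e_d)$.

By Lemma~\ref{lem:limit}(ii), we have $b_\infty(e_d+z)\le b_\infty(e_d)$ for all $z\perp e_1$. So each $x\in\Gamma_\infty(e_d)$ satisfies $\kappa(x,e_d+z)\le\kappa(x,e_d)$ for all such $z$, which forces $x\in X$. Therefore $\Gamma_\infty(e_d)$ lies in the union of $U_1=\{x_1<0\}$ and $U_2=\{x_1>0\}$. So do the fibers over $[e_d-te_1,e_d+te_1]$ for small $t>0$.

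By uniqueness in Proposition~\ref{prop:opt}, the function $p$ is even in $x_1$. If $x_1y_1<0$ and $\kappa(x,y)>0$, then changing the sign of $x_1$ strictly increases $\kappa(x,y)$, so $(x,y)\notin\Gamma_\infty$. Thus $\Gamma_\infty(e_d-te_1)\subset U_1$ and $\Gamma_\infty(e_d+te_1)\subset U_2$. This is a tear, and Lemma~\ref{lem:limit}(iii) gives a contradiction.

The last assertion follows from Proposition~\ref{prop:tear}, since a concave function is differentiable wherever a smooth function touches it from below.
\end{proof}

\section{Tears in All Steps}\label{sec:all}

After one step towards a narrow mixture, the iterate is itself close to an atomic measure, and weak limits no longer see the region between the modes. We therefore pass to a logarithmic scale, as in large deviation theory.

Let $d\ge2$, and let $X\subset\{x_d=0\}$ be a finite set with two points $m_1,m_2$ satisfying $0<|m_1-m_2|<2R$. We write
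\[
\Phi(x)\coloneqq\dist(x,X)^2=W(x)+x_d^2,
\]
where $W$ does not depend on $x_d$. Consider numbers $\eps_n\to0$ and a sequence of schemes with data $\pi^n,\rho_0^n$ and $\beta_k^n\in(0,\infty)$ such that
\begin{equation}\label{eq:ld}
\begin{gathered}
\sup_n\,(|\pi^n|+|\rho_0^n|)<\infty,\qquad\eps_n^2\bigl(\beta_k^n+|\log\beta_k^n|\bigr)\to0\quad\text{for each }k,\\
-2\eps_n^2\log\pi^n\to\Phi\quad\text{and}\quad\eps_n^2\log\rho_0^n\to0\quad\text{locally uniformly.}
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:ld}
Suppose that $-2\eps_n^2\log\rho_k^n\to I_k$ locally uniformly. Then there is a continuous $F\ge0$ such that, along a subsequence,
\[
-2\eps_n^2\log\rho_{k+1}^n\to I_{k+1}\coloneqq\Phi-F^2\ge0
\]
locally uniformly. Every limit $(x,y)$ of points in the contact sets of these steps satisfies
\begin{equation}\label{eq:partner}
|x-y|\le R,\qquad F(x)\kappa(z,y)\le F(z)\kappa(x,y)\quad\text{for all }z\in\R^d.
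\end{equation}
Every $y$ has a \emph{partner}, that is, a point $x$ with \eqref{eq:partner} and $I_{k+1}(x)\le I_k(y)$.
\end{lemma}

\begin{proof}
Since $\rho_{j+1}\le\pi$ where $a\le1$, inequality \eqref{eq:a4} gives $|\rho_{j+1}|\le|\pi|+|\rho_j|$ for every step. Hence the masses $|\rho_{k+1}^n|$ are bounded. Put $s_n=(2\eps_n^2\beta_k^n)^{1/2}\to0$, $F_n=s_na_n$ and $H_n=s_n/b_n$. By \eqref{eq:opt},
\begin{equation}\label{eq:logrho}
-2\eps_n^2\log\rho_{k+1}^n=-2\eps_n^2\log\pi^n-F_n^2+s_n^2.
\end{equation}
On any fixed closed ball of radius $\frac12$, the minima of $F_n$ are bounded, for otherwise the masses would be unbounded. As $H_n(y)\kappa(x,y)\le F_n(x)$, the $H_n$ are uniformly bounded on this ball. Therefore the functions $F_n=\max_y\kappa(\cdot,y)H_n(y)$ are locally uniformly bounded and Lipschitz, and a subsequence converges to some $F$. Now \eqref{eq:logrho} gives the convergence to $I_{k+1}$, and the mass bound gives $I_{k+1}\ge0$. On $\Gamma_n$ we have $a_n(x)\kappa(z,y)\le a_n(z)\kappa(x,y)$, which yields \eqref{eq:partner}.

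Fix $y$ and let $E=\bar B(y,\eta)$. On $E$, the weight of the step is $s_n^4/(H_n\cdot F_n\circ S_n)^2\ge cs_n^4$. Thus $\rho_{k+1}^n(\Gamma_n(E))\ge cs_n^4\rho_k^n(E)$. The compact set $\Gamma_n(E)$ lies in a fixed ball, so it contains a point $x^n$ with
\[
\rho_{k+1}^n(x^n)\ge c's_n^4\,\rho_k^n(E).
\]
We have $\eps_n^2\log s_n\to0$ and $-2\eps_n^2\log\rho_k^n(E)\to\min_EI_k$. Hence any limit point $x$ of $(x^n)$ satisfies $I_{k+1}(x)\le I_k(y)$, and it satisfies \eqref{eq:partner} with some point of $E$ in place of $y$. Letting $\eta\to0$ gives a partner of $y$.
\end{proof}

The following lemma is a strong maximum principle for the limit step. We prove it by touching $F$ from below with affine functions of $x_d$, in the manner of viscosity solutions. The induction hypothesis is
\begin{equation}\label{eq:Hk}
I_k\le2kR\sqrt\Phi,\qquad I_k\le W,\qquad I_k<W\ \text{ wherever }W>0.
\end{equation}
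It holds for $I_0=0$.

\begin{lemma}\label{lem:max}
In the setting of Lemma~\ref{lem:ld}, assume \eqref{eq:Hk}. Then $\{F=0\}=X$, and \eqref{eq:Hk} holds with $k+1$ in place of $k$.
\end{lemma}

\begin{proof}
The assumptions are invariant under $x_d\mapsto-x_d$, so each argument below also applies with $-e_d$ in place of $e_d$.

\emph{Step 1: growth.} Let $x$ be a partner of $y$. Taking $z=y$ in \eqref{eq:partner} gives $F(x)\le F(y)$. Hence
\[
I_{k+1}(y)\le\Phi(y)-\Phi(x)+I_{k+1}(x)\le2R\sqrt{\Phi(y)}+I_k(y).
\]
This is the first bound. It implies $F(x)/|x|\to1$ as $|x|\to\infty$. So $\mathcal Z\coloneqq\{F=0\}$ is compact, and it contains $X$ because $F^2\le\Phi$.

\emph{Step 2: the zero set.} Let $x^0\in\mathcal Z$ have maximal last coordinate. For $0<\theta<R$, let $x$ be a partner of $y=x^0+\theta e_d$. Taking $z=x^0$ in \eqref{eq:partner} shows $x\in\mathcal Z$. Thus $x_d\le x^0_d$ and $|x-x^0|^2\le|x-y|^2-\theta^2\le R^2-\theta^2$. Letting $\theta\to R$, we obtain
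\begin{equation}\label{eq:top}
W(x^0)+(x^0_d)^2=I_{k+1}(x^0)\le I_k(x^0+Re_d)\le W(x^0).
\end{equation}
So $x_d^0=0$, and by reflection $\mathcal Z\subset\{x_d=0\}$. But then \eqref{eq:top} applies to every $x^0\in\mathcal Z$. The strict inequality in \eqref{eq:Hk} forces $W(x^0)=0$, so $\mathcal Z=X$.

\emph{Step 3: touching.} Suppose that $F(z)\ge t(z_d-\eta)$ for all $z$, where $t>0$, with equality at a point $x^0$ with $s\coloneqq x_d^0-\eta>0$. Define $\theta\in(0,R)$ by $\cot\theta=s$. Let $x$ be a partner of $y=x^0+\theta e_d$, and put $r=|x-y|\le R$. By \eqref{eq:partner} with $z=x^0$ and the concavity of the cosine,
\[
s+\theta-r\le x_d-\eta\le\frac{F(x)}t\le\frac{s\cos r}{\cos\theta}\le s+\theta-r.
\]
Equality in the last inequality gives $r=\theta$, and equality in the first then gives $x=x^0$. Therefore
\begin{equation}\label{eq:step3}
I_{k+1}(x^0)\le I_k(x^0+\theta e_d).
\end{equation}

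\emph{Step 4: comparison.} For $\eta>0$, let $t$ be the infimum of $F(x)/(x_d-\eta)$ over $\{x_d>\eta\}$. Suppose that $t<1$. Since $F(x)/|x|\to1$ at infinity and $F>0$ on $\{x_d\ge\eta\}$, the infimum is attained at some $x^0$, and $t>0$. By \eqref{eq:step3}, we get $I_{k+1}(x^0)\le W(x^0)$, that is, $F(x^0)\ge x_d^0$. This contradicts $F(x^0)=t(x_d^0-\eta)$. Hence $t\ge1$. Letting $\eta\to0$ and reflecting, we obtain $F\ge|x_d|$, that is, $I_{k+1}\le W$.

Finally, suppose that $I_{k+1}(x^0)=W(x^0)>0$. Then $F(x^0)=|x_d^0|$, which is nonzero by Step~2; say $x_d^0>0$. Step~3 with $t=1$ and $\eta=0$ gives $W(x^0)\le I_k(x^0+\theta e_d)<W(x^0)$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:all}
Let $d\ge2$ and let $\rho_0$ be regular.
\begin{enumerate}
\item Let $\pi_\eps=\sum_{i=1}^N\omega_i\mathcal N(m_i,\eps^2I)$ with $\omega_i>0$ and distinct means, two of which have distance less than $2R$. Assume that the means lie in an affine hyperplane, which is automatic if $N\le d$. For each $K\in\mathbb N$ there is $C$ such that each of the first $K$ steps tears whenever
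\[
\eps\le1/C\qquad\text{and}\qquad C\eps^2\le h_k\le e^{1/(C\eps^2)}\quad\text{for }0\le k<K.
\]
\item Every smooth regular density is an $L^1$-limit of smooth regular targets $\pi$ with the following property: for every sequence of step sizes $h_k\in(0,\infty)$, every step of \eqref{eq:jko} tears.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that, under \eqref{eq:ld}, the step from $\rho_k^n$ to $\rho_{k+1}^n$ tears for each fixed $k$ and all large $n$. It suffices to prove this along a subsequence of any given subsequence. By induction and Lemmas~\ref{lem:ld} and~\ref{lem:max}, we may thus assume that \eqref{eq:partner} holds for all limits of contact points, with $\{F=0\}=X$.

Let $e$ be the unit vector from $m_1$ to $m_2$. Put $y^1=m_1-\theta e$ and $y^2=m_2+\theta e$, where $\theta<R$ is so close to $R$ that $|y^1-y^2|>2R$. Every $y\in[y^1,y^2]$ has $\kappa(z,y)>0$ for some $z\in\{m_1,m_2\}$. So \eqref{eq:partner} forces $x\in X$ for such $y$. Choose $\delta>0$ such that the balls $B(m,\delta)$, $m\in X$, are disjoint and $2\delta<|y^1-y^2|-2R$. For large $n$, these balls cover $\Gamma_n([y^1,y^2])$. Let $U_1$ be the union of those that meet $B(y^1,R)$, and $U_2$ the union of the others. Then $\Gamma_n(y^1)\subset U_1$. As $U_1$ does not meet $B(y^2,R)$, we also have $\Gamma_n(y^2)\subset U_2$. This is a tear.

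(i) After a rigid motion, the means lie in $\{x_d=0\}$. Counterexamples for $C=1,2,\dots$ would form a sequence satisfying \eqref{eq:ld} for the first $K$ steps, which is impossible.

(ii) Let $\pi^\circ$ be smooth and regular, and let $\pi_\eps$ be the mixture with means $\pm e_1$ and weights $\frac12$. Put $z^n=4^ne_1$. Choose smooth cutoffs $0\le\chi_n\le1$ with $\chi_n=1$ on $B(z^n,n)$ and supports in the disjoint balls $B(z^n,n+1)$. Choose $\eps_n\le1/n$ with $\eps_n^2\sup_{B(z^n,n)}|\log\rho_0|\le1/n$, and set
\[
\pi\coloneqq\Bigl(1-\sum_{n\ge n_0}\chi_n\Bigr)\pi^\circ+\sum_{n\ge n_0}2^{-n}\chi_n\,\pi_{\eps_n}(\cdot-z^n).
\]
This density is smooth and regular, and it tends to $\pi^\circ$ in $L^1$ as $n_0\to\infty$. For any step sizes, the translates $\pi^n=\pi(\cdot+z^n)$ and $\rho_0^n=\rho_0(\cdot+z^n)$ satisfy \eqref{eq:ld} with $\beta_k^n=\beta_k$ and $X=\{\pm e_1\}$. Since the scheme commutes with translations, every step tears.
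\end{proof}

\begin{remark}[Scope]
The smallness thresholds in Theorems~\ref{thm:modes}, \ref{thm:gauss} and~\ref{thm:all} come from compactness and are not explicit. We thus make no claim about the particular variances in the experiments of \cite{DHS}. The constant $c$ in Proposition~\ref{prop:tear} may be small, so a tear is compatible with an accurate trained flow. We do not know whether the bound $2R$ or the hyperplane assumption can be relaxed.
\end{remark}

\section{Steps Without Tears}\label{sec:smooth}

In this section, $\pi$ and $\rho_0$ are smooth and regular. Both regularity proofs adapt the bootstrap argument of \cite{GGV} to the case where one measure is determined by \eqref{eq:opt}.

\subsection{Dimension One}
The restriction to $d\ge2$ in our theorems is necessary.

\begin{proposition}\label{prop:1d}
For $d=1$, the map of every step is an increasing smooth diffeomorphism, and all weights and iterates are smooth.
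\end{proposition}

\begin{proof}
Let $\rho_k$ be smooth. For $(x,y),(x',y')\in\Gamma$, we have
\[
\kappa(x,y)\kappa(x',y')=a(x)b(y)a(x')b(y')\ge\kappa(x,y')\kappa(x',y).
\]
If $y<y'$ and $x>x'$, then $x-y'$ and $x'-y$ lie strictly between $x'-y'$ and $x-y$ and have the same sum. This contradicts the strict concavity of $\log\cos$ on $(-R,R)$. Hence $S$ is the increasing rearrangement of $b^2\rho_k$ onto $a^2\rho_{k+1}$.

If $a,b\in C^j$, both densities are positive and of class $C^j$ by \eqref{eq:opt}, so $S$ is a $C^{j+1}$-diffeomorphism. Its graph lies in $\Gamma$, and \eqref{eq:twist} gives $(\log b)'=\tan(S-\mathrm{id})$ and $(\log a)'=\tan(S^{-1}-\mathrm{id})$ almost everywhere. Thus $a,b\in C^{j+2}$. The claim follows by induction on $j$ and $k$.
\end{proof}

\subsection{A Modified Loss Function}
Replacing $\kappa$ in \eqref{eq:let} by $\kappa_G(x,y)=e^{-|x-y|^2/2}$ gives the Gaussian--Hellinger metric $\gh$, which also metrizes weak convergence \cite[Section~7.8]{LMS}. Let $J_k^G$ be the objective \eqref{eq:jko} with $\gh$ in place of $\wfr$. We propose the loss
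\[
\mathcal L_k^G(v,g)\coloneqq\beta\int\Bigl(1+w_1-2\sqrt{w_1}\,\exp\Bigl(-\frac12\int_0^1|v_t\circ\phi_t|^2\d t\Bigr)\Bigr)\d\rho_k+\kl(\mu_1\|\pi).
\]
It is evaluated along the same trajectories as $\mathcal L_k$, and its KL term is unchanged.

\begin{theorem}\label{thm:gh}
Let $d\ge1$, $h_k\in(0,\infty)$ and $\rho_{k+1}=\argmin J_k^G$. Then all iterates are smooth and positive, and the following holds for each $k$.
\begin{enumerate}
\item We have $\mathcal L_k^G\ge\min J_k^G$. Equality is attained by a smooth, possibly unbounded pair $(v,g)$ whose flow consists of diffeomorphisms of $\R^d$ and for which $\mu_1=\rho_{k+1}$.
\item $\kl(\rho_{k+1}\|\pi)\le\bigl(1+\frac{\beta}{e^\beta-\beta-1}\bigr)^{-1}\kl(\rho_k\|\pi)$ with $\beta=\beta_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:opt} holds for $\kappa_G$, with suprema in place of maxima; see the appendix. So do Lemma~\ref{lem:excess} and \eqref{eq:a4} with $E=\R^d$, with the same proofs. Let $\rho_k$ be smooth and write $\rho=\rho_{k+1}$.

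(i) The lower bound follows from Lemma~\ref{lem:excess} and $\int_0^1|v_t\circ\phi_t|^2\d t\ge|\phi_1-\mathrm{id}|^2$.

The functions $\psi_1=\log a+\frac12|\cdot|^2$ and $\psi_2=\log b+\frac12|\cdot|^2$ are convex, and $\psi_1(x)+\psi_2(y)\ge x\cdot y$ with equality on $\Gamma$. Hence $S=\nabla\psi_2$ pushes $b^2\rho_k$ to $a^2\rho$, and $\nabla\psi_1$ does the reverse. By \cite[Corollary~5]{CF}, a gradient of a convex function that transports one positive $C^{j,1/2}_{\mathrm{loc}}$ probability density on $\R^d$ to another is a $C^{j+1,1/2}_{\mathrm{loc}}$-diffeomorphism of $\R^d$. In view of \eqref{eq:opt}, $a,b\in C^{j,1/2}_{\mathrm{loc}}$ therefore implies $a,b\in C^{j+2,1/2}_{\mathrm{loc}}$. So $\rho$ and $w_*$ are smooth, and $S$ is a smooth diffeomorphism.

For $t<1$, the map $\phi_t=(1-t)\,\mathrm{id}+tS$ is the gradient of a smooth strongly convex function, hence a diffeomorphism as well. Take $v_t=(S-\mathrm{id})\circ\phi_t^{-1}$ and $g_t=(\log w_*)\circ\phi_t^{-1}$. Then $w_1=w_*$, $\mu_1=\rho$ and $\mathcal L_k^G(v,g)=J_k^G(\rho)$.

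(ii) Let $u=\rho/\pi\ge e^{-\beta}$. By \eqref{eq:a4} and \eqref{eq:opt},
\[
\gh^2(\rho,\rho_k)=|\rho|+|\rho_k|-2\int a^2\d\rho\ge\int(a^2-1)^2\d\rho=\frac1{\beta^2}\int u\log^2u\d\pi.
\]
We conclude as in \cite[Theorem~3.5]{DHS}. The function $f(r)=(e^r-1-r)/r^2$ is increasing, and $u\log u-u+1=f(-\log u)\,u\log^2u\le f(\beta)\,u\log^2u$. Therefore
\[
\kl(\rho_k\|\pi)=J_k^G(\rho_k)\ge J_k^G(\rho)\ge\Bigl(1+\frac1{\beta f(\beta)}\Bigr)\kl(\rho\|\pi).\qedhere
\]
\end{proof}

\appendix
\section{Auxiliary Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
We treat $\kappa$ and $\kappa_G$ together. As in \cite[Lemma~3.1]{DHS}, a minimizer $\rho$ exists because the metric is weakly continuous and the sublevel sets of $\kl(\cdot\|\pi)$ are weakly compact. It is unique because \eqref{eq:let} is convex in $\mu$ and KL is strictly convex. Strict convexity also shows that all optimal plans $\gamma$ have the same marginals.

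Let $\beta>0$. Up to an additive constant, $\mu\mapsto\beta\kl(\gamma_1\|\mu)+\kl(\mu\|\pi)$ majorizes $J_k$ with equality at $\rho$, so $\rho$ minimizes it. This observation is taken from \cite[Lemma~3.4]{DHS}. At each point, the integrand has a unique minimizer $t>0$, given by $\log(t/\pi)=\beta(\gamma_1/t-1)$. It is integrable since $t\le\max\{\pi,\gamma_1\}$. Hence, almost everywhere,
\begin{equation}\label{eq:el}
\rho>0\qquad\text{and}\qquad\log(\rho/\pi)=\beta(\gamma_1/\rho-1).
\end{equation}
For $\beta=0$ this is trivial.

Both $\rho$ and $\rho_k$ are equivalent to the Lebesgue measure. In this case, \cite[Theorem~6.3(b)]{LMS} provides Borel sets $A_1,A_2$ of full measure and densities $\sigma_i\colon A_i\to(0,\infty)$ with $\gamma_1=\sigma_1\rho$ and $\gamma_2=\sigma_2\rho_k$ such that
\[
\sigma_1(x)\sigma_2(y)\ge\kappa(x,y)^2\quad\text{on }A_1\times A_2,\qquad\text{with equality $\gamma$-a.e.}
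\]
Define
\[
b(y)\coloneqq\sup_{x\in A_1}\frac{\kappa(x,y)}{\sqrt{\sigma_1(x)}},\qquad a(x)\coloneqq\sup_{y\in\R^d}\frac{\kappa(x,y)}{b(y)}.
\]
Then $b\le\sqrt{\sigma_2}$ on $A_2$ and $a\le\sqrt{\sigma_1}$ on $A_1$. For the cosine kernel, the inequality for $\sigma_1\sigma_2$ shows that $1/\sigma_1$ is locally bounded on $A_1$. Since this kernel is Lipschitz and has finite range, first $b$ and then $a$ are positive and locally Lipschitz. For $\kappa_G$, the functions $\log b+\frac12|\cdot|^2$ and $\log a+\frac12|\cdot|^2$ are suprema of affine functions and finite on dense sets. They are therefore finite, convex and locally Lipschitz.

We have $a(x)b(y)\ge\kappa(x,y)$ everywhere and $\kappa=\sqrt{\sigma_1\sigma_2}\ge ab$ holds $\gamma$-a.e. Thus $\gamma$ is concentrated on $\Gamma$, and $a^2=\sigma_1$, $b^2=\sigma_2$ almost everywhere. This determines the continuous functions $a,b$ uniquely. Together with \eqref{eq:el}, it gives the formula for $\rho$. Further,
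\[
b(y)\ge\sup_x\frac{\kappa(x,y)}{a(x)}\ge\sup_{x\in A_1}\frac{\kappa(x,y)}{\sqrt{\sigma_1(x)}}=b(y),
\]
and for the cosine kernel the suprema in \eqref{eq:opt} are attained by compactness. Finally, the logarithmic terms in \eqref{eq:let} cancel $\gamma$-a.e., which leaves $|\rho|+|\rho_k|-2|\gamma|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nogap}]
By \eqref{eq:LE} and Lemma~\ref{lem:excess}, we have $\mathcal L_k\ge\min J_k$. For the converse, we truncate and mollify the exact step. Fix a closed ball $Q$. For $y\in Q$, define $r_t>0$ and $\theta_t\in[0,R)$ by
\[
r_te^{\mathrm i\theta_t}=1-t+t\sqrt{w_*(y)}\,e^{\mathrm i|S(y)-y|},
\]
and let $Y_t(y)$ be the point of $[y,S(y)]$ at distance $\theta_t$ from $y$. Then $r_t$, $1/r_t$, $\dot r_t$ and $\dot Y_t$ are bounded on $[0,1]\times Q$, and
\[
r_t^2|\dot Y_t|^2+\dot r_t^2=1+w_*-2\sqrt{w_*}\,\kappa(S(y),y).
\]
The integral of the right-hand side against $\rho_k$ over $\R^d$ is $\wfr^2(\rho_{k+1},\rho_k)$. With a smooth mollifier $\chi_\delta$ supported in $B(0,\delta)$, $\delta\le1$, set
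\begin{gather*}
\mu_t=\delta\rho_k+\int_Qr_t^2\,\chi_\delta(\cdot-Y_t)\d\rho_k,\\
v_t=\frac1{\mu_t}\int_Qr_t^2\dot Y_t\,\chi_\delta(\cdot-Y_t)\d\rho_k,\qquad
g_t=\frac1{\mu_t}\int_Q2r_t\dot r_t\,\chi_\delta(\cdot-Y_t)\d\rho_k.
\end{gather*}
This triple solves \eqref{eq:cer}. Since $\rho_k$ is regular, $v_t$ and $g_t$ are bounded, Lipschitz and compactly supported, uniformly in $t$. By the Cauchy--Schwarz inequality, the action is at most $\wfr^2(\rho_{k+1},\rho_k)$.

The function $f=\sqrt{\mu_0/\rho_k}$ is positive, Lipschitz and constant outside a compact set. Hence the curve $(1-t+tf)^2\rho_k$ joins $\rho_k$ to $\mu_0$ with zero velocity and a bounded Lipschitz reaction rate. Its action is $\int(f-1)^2\d\rho_k\le\|\mu_0-\rho_k\|_1$. Concatenating the two curves and optimizing their durations gives
\[
\inf_{\mathcal A}\mathcal L_k\le\beta\bigl(\|\mu_0-\rho_k\|_1^{1/2}+\wfr(\rho_{k+1},\rho_k)\bigr)^2+\kl(\mu_1\|\pi).
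\]
Here $\mu_1=\delta\rho_k+\chi_\delta*\rho^Q$, where $\rho^Q\coloneqq S_\#(w_*\mathbf 1_Q\rho_k)\le\rho_{k+1}$ is bounded and compactly supported.

As $\delta\to0$, we have $\|\mu_0-\rho_k\|_1\to\rho_k(\R^d\setminus Q)$. Also $\kl(\mu_1\|\pi)\to\kl(\rho^Q\|\pi)$ by dominated convergence. Indeed, $\mu_1$ is uniformly bounded on compact sets and equals $\delta\rho_k$ outside a fixed one. There, by convexity, the integrand is at most $\pi$ plus the integrand of $\kl(\rho_k\|\pi)$. Finally, let $Q$ increase to $\R^d$. Then $\rho^Q$ increases to $\rho_{k+1}$, and the same kind of domination gives $\kl(\rho^Q\|\pi)\to\kl(\rho_{k+1}\|\pi)$. Hence $\inf_{\mathcal A}\mathcal L_k\le J_k(\rho_{k+1})$.
\end{proof}

\end{document}
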